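# Which Saddle Points Become Maxima? Variable Elimination with Singular and Rank-Deficient Inner Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan et al. (2025) showed that eliminating $y$ turns a stationary point of $F(x,y)$ into a local maximum when $\nabla^2_{yy}F$ is positive definite and $\nabla^2_{xx}F$ is negative definite. The first hypothesis fails at rank-deficient factorizations and at networks with duplicated units. We drop both and assume that $F$ is convex in $y$ with a locally Lipschitz Hessian. Inner minimizers may then be non-unique, and the reduced function may be discontinuous.

We prove that $x_0$ becomes a local maximum with quadratic decrease, attained with bounded $y$, if and only if every direction in $x$ is the projection of a direction of negative curvature at some stationary point $(x_0,y)$. The restriction to bounded $y$ is unnecessary for bounded inner solution sets, at non-degenerate saddles, and in least squares problems that lose rank at a linear rate. The criterion is false in $C^{2,\alpha}$ for every $\alpha<1$. We also show that a saddle whose inner null space is coupled to $x$ becomes a maximum off a set of density zero, whatever its index, with sharp rates. Finally, elimination creates uniformly negative curvature around the spurious local minima of Fukumizu and Amari.

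## 1. Introduction

Many objectives in machine learning are easy to minimize in one block of variables, such as the output layer of a network or one factor of a low-rank model. Variable elimination, known in least squares as variable projection (VarPro), replaces the joint minimization of $F:\mathbb R^p\times\mathbb R^q\to\mathbb R$ by the minimization of the reduced function
$$\tilde F(x)=\inf_{y\in\mathbb R^q}F(x,y).$$

Gan et al. (2025, Theorem 5) describe the effect on stationary points when $\nabla^2_{yy}F\succ0$ everywhere:

1. A local maximum of $\tilde F$ comes from a saddle point of $F$.
2. A stationary point with $\nabla^2_{xx}F\prec0$ becomes a strict local maximum of $\tilde F$.

In this regime they also show that the number of negative Hessian eigenvalues is conserved and that the local minima of the two problems correspond.

Two examples show what changes when the inner Hessian is singular. The function
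$$F(x,y)=\tfrac12(xy-1)^2+x^2 \tag{1}$$
has a saddle at the origin, where $F_{yy}=0$ and $F_{xx}>0$. Both hypotheses fail. Yet $\tilde F(0)=\frac12$ and $\tilde F(x)=x^2$ for $x\ne0$, so the saddle becomes a maximum with a jump. Next, on $\mathbb R^2\times\mathbb R^2$ let
$$F(x,y)=\|x\|^2+2y_1(x_1^2-x_2^2)+4y_2x_1x_2+(\|y\|^2-1)_+^4 . \tag{2}$$
Every $(0,y)$ with $\|y\|\le1$ is stationary, with Hessian eigenvalues $2\pm4\|y\|,0,0$. None of these points has two negative eigenvalues, and those with $\|y\|<\frac12$ are local minima. Nevertheless $\tilde F(x)\le-\|x\|^2$. Here many saddles together produce one maximum, and some local minima are mapped to it as well. This raises the question we study:

*If the inner problem is only convex, exactly which stationary points does elimination turn into maxima?*

Theorem 1 extends the first statement of Gan et al. Our main result, Theorem 2, replaces the second by a necessary and sufficient condition. Theorem 3 shows that, for bounded inner solution sets, the resulting maxima repel gradient descent. Theorem 4 treats saddles that need not meet the condition, and Section 4 gives applications.

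Throughout, $\|\cdot\|$ is the Euclidean norm, $\dagger$ denotes the pseudoinverse, and $n_-$ counts negative eigenvalues. A *saddle* is a stationary point that is neither a local minimum nor a local maximum. Points of the form $(x_0,y)$ are said to lie *above* $x_0$.

## 2. Related Work and Analysis

Golub and Pereyra (1973) related the stationary points of the joint and reduced problems for separable least squares,
$$F(x,y)=\tfrac12\|G(x)y-z\|^2, \tag{3}$$
assuming that $G$ has locally constant rank. Markou et al. (2025) quantify how a smooth reduction improves conditioning near minimizers, and Dus (2026) studies the projected loss on the Grassmannian. The closest work is Gan et al. (2025). When $\nabla^2_{yy}F\succ0$, their inertia formula already shows that the reduced Hessian is negative definite exactly when the joint Hessian has $p$ negative eigenvalues. Our concern is the singular case, where no reduced Hessian need exist.

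After a change of sign, local maxima of $\tilde F$ are related to the local minimax points of Jin et al. (2020). For singular inner Hessians, Zhang et al. (2022) characterize these points in quadratic games. Chae et al. (2023) define a restricted Schur complement, which at a single point is our form $S_y|_K$ below. Their necessary condition, like those of Ma et al. (2023), assumes calmness: the inner variable needs to move only by $O(\|x-x_0\|)$. Local minimax points also confine $y$ to a shrinking neighborhood of one point. They therefore see neither the jump in (1) nor the maximum in (2).

For general marginal functions, second derivatives contain an envelope term that the Hessians do not determine (Kawasaki, 1988; see also Seeger, 1988). The standard formulas in terms of Hessians assume second-order growth of the inner problem (Bonnans and Shapiro, 2000). From this literature we borrow the use of parabolic curves and duality, and the sufficiency half of our criterion is a routine Taylor argument. The idea that convexity and a Lipschitz Hessian can replace non-degeneracy goes back to Kiselman (1986), who proved twice differentiability of marginals of jointly convex functions of two variables. That conclusion fails in higher dimensions (Sedykh, 1989).

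What we add is necessity over the whole inner solution set, with no growth or calmness assumption and across changes of rank. It rests on the rigidity of the Hessian along that set.

## 3. Main results

We make the following assumption unless stated otherwise. All arguments are local in $x$.

**(A)** $F$ is $C^2$ with locally Lipschitz Hessian, and $F(x,\cdot)$ is convex for every $x$.

Fix $x_0$ such that the closed convex set $\mathcal Y=\arg\min F(x_0,\cdot)$ is nonempty. Put
$$c=\tilde F(x_0),\qquad g(y)=\nabla_xF(x_0,y),\qquad \mathcal Y_0=\{y\in\mathcal Y:g(y)=0\}.$$
By convexity, the stationary points above $x_0$ are exactly $\{x_0\}\times\mathcal Y_0$. Write the Hessian form at $(x_0,y)$ as
$$H_y[u,v]=u^TA_yu+2v^TB_yu+v^TD_yv,\qquad D_y\succeq0,$$
and define
$$S_y(u)=\inf_vH_y[u,v],\qquad Q(u)=\inf_{y\in\mathcal Y_0}S_y(u).$$
If $\mathcal Y_0\ne\emptyset$, then $Q$ takes values in $[-\infty,\infty)$, is homogeneous of degree two, and is upper semicontinuous. It therefore attains its maximum on the unit sphere.

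### 3.1 Foundations: The Inner Solution Set

**First question:** *How are the Hessians at different inner minimizers related, and must there be a saddle above a maximum?*

**Proposition 1 (Rigidity).**

(i) *The map $g$ is affine on $\mathcal Y$. For each $u$, the function $(y,v)\mapsto H_y[u,v]$ is convex on $\mathcal Y\times\mathbb R^q$.*

(ii) *The space $N=\ker D_y$ does not depend on $y\in\mathcal Y$, nor does $B_y^Tv$ for $v\in N$. Hence*
$$K=\{u\in\mathbb R^p:B_yu\perp N\}$$
*does not depend on $y$. For $y,y'\in\mathcal Y$ we have $y'-y\in N$ and $g(y')-g(y)=B_y^T(y'-y)$.*

(iii) *If $u\notin K$, then $S_y(u)=-\infty$ for every $y\in\mathcal Y$. If $u\in K$, then $g(y)^Tu$ is constant on $\mathcal Y$, and*
$$S_y(u)=H_y[u,-D_y^\dagger B_yu]=u^T(A_y-B_y^TD_y^\dagger B_y)u$$
*is convex and continuous in $y\in\mathcal Y$.*

*Proof.* (i) For $y\in\mathcal Y$,
$$F(x_0+tu,y+tv)=c+t\,g(y)^Tu+\tfrac12t^2H_y[u,v]+o(t^2).$$
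The left side is convex in $(y,v)$. Subtracting $c$, dividing by $t$ and letting $t\downarrow0$ shows that $g(y)^Tu$ is convex on $\mathcal Y$. The same holds for $-u$, so it is affine. We may therefore subtract this term too without losing convexity. Dividing by $t^2$ gives the second claim.

(ii) Let $y,y'\in\mathcal Y$, $v\in\ker D_y$ and $0<\epsilon<1$. Apply (i) to the convex combination $(1-\epsilon)(y',0)+\epsilon(y,v/\epsilon)$:
$$H_{(1-\epsilon)y'+\epsilon y}[u,v]\le(1-\epsilon)u^TA_{y'}u+\epsilon\,u^TA_yu+2v^TB_yu .$$
As $\epsilon\to0$ this becomes
$$2v^TB_{y'}u+v^TD_{y'}v\le2v^TB_yu.$$
Taking $u=0$ gives $D_{y'}v=0$. Taking $\pm u$ then gives $B_{y'}^Tv=B_y^Tv$. Since $F(x_0,\cdot)$ is constant on the segment $[y,y']$, we have $y'-y\in N$. Integrating the derivative of $g$ along this segment gives the last identity.

(iii) If $u\notin K$, choose $v\in N$ with $v^TB_yu<0$ and scale it up. If $u\in K$, then $g(y)^Tu$ is constant by (ii). Also $B_yu\in\operatorname{range}D_y$, which gives the formula. Partial minimization preserves the convexity in (i), and $D_y^\dagger$ is continuous on $\mathcal Y$ because its kernel is constant. ∎

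As $x\to x_0$, every cluster point of inner minimizers lies in $\mathcal Y$, since the equation $\nabla_yF=0$ passes to the limit. The following standard fact supplies such cluster points.

**Lemma 1.** *If $\mathcal Y$ is bounded, then for $x$ near $x_0$ inner minimizers exist and all lie in a fixed ball.*

*Proof.* Take a ball centered at $y_0\in\mathcal Y$ that contains $\mathcal Y$ in its interior. On its boundary $F(x,\cdot)>F(x,y_0)$ for $x=x_0$, and hence for nearby $x$. Convexity extends this inequality to the exterior. ∎

**Theorem 1 (Maxima Come from Saddles).** *Let $\mathcal Y$ be bounded. If $x_0$ is a local maximum of $\tilde F$ and $\tilde F$ is not constant near $x_0$, then $F$ has a saddle above $x_0$.*

*Proof.* Suppose $\mathcal Y_0=\emptyset$. By Proposition 1, $g(\mathcal Y)$ is a compact convex set, and it misses $0$. So some $u$ satisfies $g(y)^Tu>0$ on $\mathcal Y$. Take $t_k\downarrow0$ and minimizers $y_k\to y\in\mathcal Y$ at $x_0+t_ku$. For large $k$,
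$$\tilde F(x_0+t_ku)=F(x_0,y_k)+t_kg(y_k)^Tu+O(t_k^2)>c,$$
a contradiction. Thus $\mathcal Y_0\ne\emptyset$.

If $K\ne\mathbb R^p$, take $y\in\mathcal Y_0$, $u\notin K$ and $v\in N$ with $v^TB_yu\neq0$. Then $H_y[u,sv]$ takes both signs as $s$ varies, so $(x_0,y)$ is a saddle.

If $K=\mathbb R^p$, then $g$ is constant on $\mathcal Y$, so $\mathcal Y=\mathcal Y_0$. Let $\mathcal Y_{\min}$ and $\mathcal Y_{\max}$ consist of the $y\in\mathcal Y$ for which $(x_0,y)$ is a local minimum or a local maximum of $F$, respectively. Both sets are open in $\mathcal Y$, because $F=c$ on $\{x_0\}\times\mathcal Y$. They are disjoint: near a common point $F$ would be constant, and convexity would give $\tilde F=c$ near $x_0$.

A boundary point of $\mathcal Y$ in $\mathbb R^q$ is not in $\mathcal Y_{\max}$. If $x_k\to x_0$ with $\tilde F(x_k)<c$, a cluster point of the corresponding minimizers is not in $\mathcal Y_{\min}$. Since $\mathcal Y$ is connected, some point lies in neither set. ∎

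**Remark 1.** Locally constant $\tilde F$ must be excluded even when $D_y\succ0$, as $F=\|y\|^2$ shows.

### 3.2 Reshaping Curvature: An Exact Criterion

**Second question:** *Do the Hessians above $x_0$ decide whether $x_0$ is a maximum?*

Call $x_0$ a *quadratic maximum* if $\tilde F(x)\le c-\epsilon\|x-x_0\|^2$ near $x_0$ for some $\epsilon>0$. For smooth $\tilde F$ this means a stationary point with negative definite Hessian, which is the kind of maximum that Gan et al. obtain. Put
$$\Delta_t(u)=\frac{2(\tilde F(x_0+tu)-c)}{t^2},\qquad P(u,w)=\inf_{y\in\mathcal Y}\big(2g(y)^Tw+S_y(u)\big).$$

**Lemma 2.** *Let $\mathcal Y_0\ne\emptyset$, $t_k\downarrow0$ and $u_k\to u$.*

(i) *$\limsup\Delta_{t_k}(u_k)\le Q(u)$.*

(ii) *Let $u_k\in K$ and $w\in\mathbb R^p$. If the inner problems at $x_k=x_0+t_ku_k+t_k^2w$ have a bounded sequence of minimizers $y_k$, then $\liminf\Delta_{t_k}(u_k+t_kw)\ge P(u,w)$.*

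(iii) *If $\mathcal Y$ is bounded or is an affine subspace, then $\sup_wP(u,w)=Q(u)$ for $u\in K$.*

*Proof.* (i) For $y\in\mathcal Y_0$ and any $v$,
$$\tilde F(x_0+t_ku_k)\le F(x_0+t_ku_k,y+t_kv)=c+\tfrac12t_k^2H_y[u,v]+o(t_k^2).$$

(ii) Pass to a subsequence that realizes the lower limit and along which $y_k\to y\in\mathcal Y$. Put $v_k=-D_y^\dagger B_yu_k$ and $\hat y_k=y+t_kv_k$. Then $B_yu_k+D_yv_k=0$. Since the Hessian is Lipschitz,
$$\nabla_yF(x_k,\hat y_k)=O(t_k^2). \tag{4}$$
We have no rate for $y_k-\hat y_k\to0$, but convexity makes a rate unnecessary:
$$\tilde F(x_k)\ge F(x_k,\hat y_k)+\nabla_yF(x_k,\hat y_k)^T(y_k-\hat y_k)=F(x_k,\hat y_k)+o(t_k^2).$$
By Proposition 1(iii) and $\mathcal Y_0\ne\emptyset$, we have $g(y)^Tu_k=0$. Taylor's formula therefore gives
$$F(x_k,\hat y_k)=c+t_k^2g(y)^Tw+\tfrac12t_k^2S_y(u)+o(t_k^2),$$
which proves the claim.

(iii) Clearly $P(u,w)\le Q(u)$. By Proposition 1, $2g(y)^Tw+S_y(u)$ is continuous, convex in $y$ and affine in $w$. If $\mathcal Y$ is compact, the minimax theorem (Sion, 1958) lets us exchange $\sup_w$ and $\min_y$. The supremum over $w$ is $+\infty$ unless $g(y)=0$, so the result is $Q(u)$.

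If $\mathcal Y$ is affine, we may assume $Q(u)>-\infty$. On the linear space $g(\mathcal Y)$ consider the convex function $\zeta\mapsto\inf\{S_y(u):y\in\mathcal Y,\ g(y)=\zeta\}$. It is nowhere $+\infty$ and equals $Q(u)$ at $0$. It is thus finite and has a subgradient $-2w$ at $0$. For this $w$, $P(u,w)\ge Q(u)$. ∎

**Theorem 2 (Exact Transformation of Saddles into Maxima).** *Assume (A) and $\mathcal Y_0\neq\emptyset$. Consider the statements:*

(a) *$x_0$ is a quadratic maximum of $\tilde F$.*

(b) *There are $\epsilon,R>0$ such that $\min_{\|y\|\le R}F(x,y)\le c-\epsilon\|x-x_0\|^2$ for all $x$ near $x_0$.*

(c) *For every $u\ne0$ there are $y\in\mathcal Y_0$ and $v\in\mathbb R^q$ with $H_y[u,v]<0$.*

*Then (b) and (c) are equivalent, and they imply (a). All three are equivalent, and*
$$\limsup_{x\to x_0}\frac{2(\tilde F(x)-c)}{\|x-x_0\|^2}=\max_{\|u\|=1}Q(u), \tag{5}$$
*in each of the following cases.*

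(I) *$\mathcal Y$ is bounded.*

(II) *The matrix $[B_y\ \ D_y]$ has full row rank for some $y\in\mathcal Y_0$. This holds, for instance, if $H_y$ is non-degenerate.*

(III) *$F=\frac12\|G(x)y-z(x)\|^2$ with $G,z\in C^3$, and the rank drops at a linear rate in the following sense. There are $a>0$ and a $C^3$ submanifold $\mathcal Z\ni x_0$ such that $G$ has constant rank on $\mathcal Z$ and, for $x$ near $x_0$, every nonzero singular value of $G(x)$ is at least $a\operatorname{dist}(x,\mathcal Z)$.*

*Proof.* **(c) ⇒ (b) ⇒ (a).** By compactness of the unit sphere, there are finitely many pairs $(y_i,v_i)\in\mathcal Y_0\times\mathbb R^q$ and $\epsilon>0$ with $\min_iH_{y_i}[u,v_i]\le-4\epsilon$ for all unit $u$. Taylor's formula gives
$$\min_iF(x_0+tu,y_i+tv_i)\le c-\epsilon t^2$$
for small $t$, uniformly in $u$. This proves (b), and (b) implies (a).

**Formula (5).** Let $\mu$ be its left side. Lemma 2(i) and compactness give $\mu\le\max_{\|u\|=1}Q(u)$. Since $Q=-\infty$ off $K$, it remains to show $\mu\ge Q(u)$ for each unit $u\in K$.

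*Case (I).* Lemmas 1 and 2(ii) give $\mu\ge P(u,w)$ for every $w$. Apply Lemma 2(iii).

*Case (II).* Near $(x_0,y)$ the set $\{\nabla_yF=0\}$ is a $C^1$ manifold with tangent space $\ker[B_y\ \ D_y]$. It contains a curve $(x(t),y(t))$ through $(x_0,y)$ with velocity $(u,v)$, where $v=-D_y^\dagger B_yu$. By convexity $y(t)$ is an inner minimizer at $x(t)$, so
$$\tilde F(x(t))=c+\tfrac12t^2H_y[u,v]+o(t^2). \tag{6}$$
Hence $\mu\ge H_y[u,v]\ge Q(u)$.

*Case (III).* A $C^3$ change of $x$ that fixes $x_0$ with identity derivative preserves the hypotheses, $\mu$, and the Hessians at stationary points. We may thus assume $\mathcal Z=x_0+T$ locally, for a linear subspace $T$. Fix $y\in\mathcal Y_0$.

If $u\in T$, then $G$ has constant rank along $x(t)=x_0+tu$. So
$$y(t)=G^\dagger z+(I-G^\dagger G)y,$$
with $G$ and $z$ evaluated at $x(t)$, is a $C^1$ curve of inner minimizers with $y(0)=y$. Then (6) holds with $v=y'(0)$, and $\mu\ge Q(u)$.

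If $u\notin T$, fix $w$, take $t_k\downarrow 0$, and put $x_k=x_0+t_ku+t_k^2w$ and $G_k=G(x_k)$. The distance from $x_k$ to $\mathcal Z$ is of exact order $t_k$, so $\|(G_k^TG_k)^\dagger\|=O(t_k^{-2})$. The points $\hat y_k=y-t_kD_y^\dagger B_yu$ satisfy (4), because $u\in K$. Therefore the inner minimizers
$$\hat y_k-(G_k^TG_k)^\dagger\nabla_yF(x_k,\hat y_k)$$
are bounded. Lemma 2(ii) gives $\mu\ge P(u,w)$. Since $\mathcal Y$ is affine, Lemma 2(iii) gives $\mu\ge Q(u)$.

This proves (5). Statement (a) says that its left side is negative, and (c) says that its right side is negative. So (a) and (c) are equivalent in all three cases.

**(b) ⇒ (c).** The function $F_R=F+(\|y\|^2-R^2)_+^4$ satisfies (A). By (b) at $x=x_0$, its inner solution set at $x_0$ is the nonempty compact set $\mathcal Y\cap\{\|y\|\le R\}$, with value $c$. On this set $F_R$ and $F$ have the same first and second derivatives. By (b), the reduced function of $F_R$ has a quadratic maximum at $x_0$. Theorem 1 gives a stationary point of $F_R$ above $x_0$, and case (I) then gives (c) for $F_R$. Hence (c) holds for $F$. ∎

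**Remark 2.** Theorem 5(ii) of Gan et al. is the case of (c) ⇒ (a) in which $D_y\succ0$ and $v=0$ works for every $u$. Example (1) needs $v\ne0$, and example (2) needs $y$ to vary with $u$. Case (III) contains the constant-rank setting, where $\mathcal Z$ is open. It also contains (1), where $\mathcal Z=\{0\}$ and the inner minimizers are unbounded.

**Remark 3.** For generic smooth $G$ in (3), (a) and (c) are equivalent at every stationary point and for all data $z$. By Thom's transversality theorem (Hirsch, 1976), a generic $G$ is transversal to the manifolds of matrices of fixed rank. This means that the maps $DG(x_0)[u]$ induce every linear map from $N=\ker G(x_0)$ to $(\operatorname{range}G(x_0))^\perp$. If the residual $r$ is nonzero and $0\ne v\in N$, then $v^TB_yu=r^TDG(x_0)[u]v$ is nonzero for some $u$, which is (II). If $r=0$, the point is a global minimum and both statements fail.

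The next proposition, proved in the Appendix, shows that the hypotheses are needed.

**Proposition 2 (Sharpness).** *In each of the following classes there is an $F$ with $\mathcal Y_0\neq\emptyset$ that satisfies (a), although every Hessian at a stationary point above $x_0$ is positive semidefinite.*

(i) *$C^{2,\alpha}$ functions that are strictly convex in $y$, for any given $\alpha\in(0,1)$.*

(ii) *Polynomials with $F(x_0,\cdot)$ strictly convex, if convexity is not required at other $x$.*

(iii) *Polynomial least squares problems outside cases (I)–(III). In this class, derivatives of a fixed finite order along $\{x_0\}\times\mathcal Y$ cannot decide (a).*

*The examples for (i) and (ii) also satisfy (b).*

The maxima in case (I) repel gradient descent, even if $\tilde F$ is not differentiable.

**Theorem 3 (Repulsion).** *Let $\mathcal Y$ be bounded, let (c) hold, and let $0<\gamma<-\max_{\|u\|=1}Q(u)$. For every step size $\eta>0$ there is a neighborhood of $x_0$ in which*
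$$\|x-\eta\nabla_xF(x,y)-x_0\|\ge(1+\eta\gamma)\|x-x_0\|$$
*for every $x$ and every inner minimizer $y$ at $x$.*

*Proof.* Otherwise there are points $x_k=x_0+t_ku_k$ with $t_k\downarrow0$ and $\|u_k\|=1$, and minimizers $y_k$, such that $\zeta_k=\nabla_xF(x_k,y_k)/t_k$ satisfies $\|u_k-\eta\zeta_k\|<1+\eta\gamma$. Along a subsequence, $u_k\to u$ and $\zeta_k\to\zeta$.

The $y_k$ are bounded and $\tilde F\le F(\cdot,y_k)$, with equality at $x_k$. So there is $L$ such that, for bounded $u'$ and large $k$,
$$\Delta_{t_k}(u')\le\Delta_{t_k}(u_k)+2\zeta_k^T(u'-u_k)+L\|u'-u_k\|^2 .$$
Taking $u'=0$ bounds $\Delta_{t_k}(u_k)$ from below. By Lemma 2(i), $Q(u)>-\infty$, so $u\in K$. Now take $u'=su+t_kw$ with $s>0$, let $k\to\infty$, and take the supremum over $w$. Lemma 2 yields
$$s^2Q(u)\le Q(u)+2(s-1)\zeta^Tu+L(s-1)^2 .$$
Equality holds at $s=1$, so the derivatives there agree and $\zeta^Tu=Q(u)$. Hence $\|u-\eta\zeta\|\ge1-\eta Q(u)>1+\eta\gamma$, a contradiction. ∎

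### 3.3 A Unifying Viewpoint: Finite and Infinite Negative Curvature

Let $\kappa=p-\dim K$. This is the rank of the coupling between $x$ and the inner null space, since $B_y^TN=K^\perp$. We recall the inertia formula for a singular block (see Maddocks, 1988):
$$n_-(H_y)=\kappa+n_-(S_y|_K). \tag{7}$$
To verify it, drop the index $y$ and put $W=A-B^TD^\dagger B$. Split $v=v_1+v_2\in N^\perp\oplus N$ and $u=u_1+u_2\in K\oplus K^\perp$. Then
$$H[u,v]=\|D^{1/2}(v_1+D^\dagger Bu)\|^2+S(u_1)+u_2^T\big(2Wu_1+Wu_2+2B^Tv_2\big).$$
The $K^\perp$-component of the last bracket can be taken as an independent variable. The last term thus has exactly $\kappa$ negative squares, which proves (7).

**Corollary 1 (Index Criterion).** *Let $(x_0,y_0)$ be stationary. Suppose that $F(x_0,\cdot)$ has a unique minimizer or that $H_{y_0}$ is non-degenerate. Then $x_0$ is a quadratic maximum if and only if $n_-(H_{y_0})=p$.*

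*Proof.* Case (I) or (II) applies, and $\mathcal Y_0=\{y_0\}$. In the non-degenerate case this holds because $B_{y_0}^T$ is injective on $N$, so $g$ is injective on $\mathcal Y$ by Proposition 1(ii). Condition (c) now says that $S_{y_0}$ is negative definite on $K$. Apply (7). ∎

When $D_y\succ0$ we have $\kappa=0$, and (7) is the conservation law used by Gan et al. In general, $\kappa$ of the negative eigenvalues become infinite under elimination, and they dominate in almost every direction.

**Theorem 4 (Coupled Saddles Become Maxima off a Set of Density Zero).** *Let $\mathcal Y_0\ne\emptyset$.*

(i) *If $\kappa=0$ and $\mathcal Y$ is bounded, then $\tilde F(x_0+u)=c+\frac12Q(u)+o(\|u\|^2)$.*

(ii) *If $\kappa\ge1$, there are $a,C>0$ such that, for small $u$,*
$$\tilde F(x_0+u)\le c+C\|u\|^2-a\operatorname{dist}(u,K)^{3/2}.$$
*The set $\{\tilde F\ge c\}$ fills a fraction $O(\delta^{\kappa/3})$ of the ball of radius $\delta$ about $x_0$.*

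(iii) *If $\kappa\geq1$ and $F$ has the form (3) with $G\in C^3$, there are $a,C>0$ such that, for small $u\ne0$,*
$$\tilde F(x_0+u)\le c+C\|u\|^2-a\,\frac{\operatorname{dist}(u,K)^2}{\|u\|^2},$$
*and the fraction is $O(\delta^\kappa)$. No assumption on the rank of $G$ is needed.*

*Proof.* (i) Here $\mathcal Y=\mathcal Y_0$ and $Q$ is continuous. Lemma 2 with $w=0$ gives $\Delta_{t_k}(u_k)\to Q(u)$ whenever $t_k\downarrow0$ and $u_k\to u$. So $\Delta_t\to Q$ uniformly on the unit sphere.

(ii) Fix $y\in\mathcal Y_0$ and let $\Pi$ be the orthogonal projector onto $N$. Since $K=\ker\Pi B_y$, the number $\ell=\|\Pi B_yu\|$ is comparable to $\operatorname{dist}(u,K)$. Choose a unit $v\in N$ with $v^TB_yu=-\ell$. As $D_yv=0$, for small $u$ and small $s\geq 0$,
$$F(x_0+u,y+sv)\le c+C\|u\|^2-s\ell+Cs^3 .$$
Take $s=\sqrt{\ell/(2C)}$ to obtain the bound. Within the ball, $\tilde F\ge c$ then forces $\operatorname{dist}(u,K)=O(\delta^{4/3})$, which gives the fraction.

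(iii) Now $N=\ker G(x_0)$, so $\|G(x_0+u)v\|=O(\|u\|)$. Also $v^T\nabla_yF(x_0+u,y)=-\ell+O(\|u\|^2)$. Since $F$ is quadratic in $y$, for all $s\ge0$ we have
$$F(x_0+u,y+sv)\le c-s\ell+C(1+s^2)\|u\|^2 .$$
Take $s=\ell/(2C\|u\|^2)$. This time $\tilde F\ge c$ forces $\operatorname{dist}(u,K)=O(\delta^2)$. ∎

**Remark 4.** The rates are sharp for $1\le\kappa<p$. Write $x'=(x_1,\dots,x_\kappa)$.

- For (ii), the function $F=\|x\|^2+y^Tx'+\frac13\|y\|^3$ has $\tilde F=\|x\|^2-\frac23\|x'\|^{3/2}$.
- For (iii), the function $F=\frac12\sum_{i\le\kappa}\|y_ix-e_i\|^2+\frac12(y_0-1)^2+\frac12\|y_0x\|^2$ has $\tilde F=c-\frac{\|x'\|^2}{2\|x\|^2}+\frac{\|x\|^2}{2(1+\|x\|^2)}$ for $x\neq0$.

**Remark 5.** Theorem 4 applies even to saddles of index one. If $\kappa\ge1$, a uniformly random start in the $\delta$-ball already lies below the saddle level with probability $1-O(\delta^{\kappa/3})$. No monotone method on $\tilde F$ can then return to that level. For the joint problem, the probability of starting below $c$ stays bounded away from one, since $H_y$ has a positive eigenvalue.

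## 4. Examples: Rank-Deficient Models

### 4.1 Matrix Factorization

Let $\mathcal A$ be any linear map, for example one that selects the observed entries of a matrix, and consider
$$F(X,Y)=\tfrac12\|\mathcal A(XY^T)-z\|^2,\qquad X\in\mathbb R^{d_1\times r},\quad Y\in\mathbb R^{d_2\times r}.$$
This function is convex in $X$, so the hypothesis $\nabla^2_{XX}F\prec0$ never holds.

**Corollary 2.** *Let $(X_0,Y_0)$ be stationary and not globally optimal, with $\operatorname{rank}X_0=s<r$. Put $E=\mathcal A^*(\mathcal A(X_0Y_0^T)-z)$. Then Theorem 4(iii) applies with $\kappa\ge(r-s)\operatorname{rank}E\ge1$.*

*Proof.* If $E=0$, then $X_0Y_0^T$ minimizes the convex function $\frac12\|\mathcal A(\cdot)-z\|^2$, contrary to assumption. The Hessian form is
$$H[U,V]=\|\mathcal A(UY_0^T+X_0V^T)\|^2+2\langle E,UV^T\rangle .$$
Let the columns of $Z$ be a basis of $\ker X_0$. Every $V$ of the form $V^T=ZC$ lies in $N$, so $U\in K$ implies $E^TUZ=0$. These are $(r-s)\operatorname{rank}E$ independent conditions. ∎

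For the unit rank-one target $u_*v_*^T$, Gan et al. compute $\tilde F(x)=\frac12-(u_*^Tx)^2/(2\|x\|^2)$ and treat the saddles with $x\ne0$. Corollary 2 covers the remaining saddles, which lie above $x_0=0$. There $K=u_*^\perp$, and their formula has exactly the form of the bound in Theorem 4(iii).

### 4.2 Networks with a Duplicated Unit

Let $\phi:\mathbb R^d\to\mathbb R^m$ be a smooth map giving the outputs of one hidden unit on $m$ samples, and let
$$F(x,y)=\tfrac12\Big\|\sum_iy_i\phi(x_i)-z\Big\|^2,\qquad x_i\in\mathbb R^d.$$
Take a stationary point of the network with $n$ units. Denote its hidden weights by $a_j$, its output weights by $b_j$, and its residual by $r_0=\sum_jb_j\phi(a_j)-z$. Define
$$\Sigma=b_1\nabla^2(r_0^T\phi)(a_1).$$
Duplicating the first unit gives stationary points of the network with $n+1$ units:
$$x_0=(a_1,a_1,a_2,\dots,a_n),\qquad y_\lambda=(\lambda b_1,(1-\lambda)b_1,b_2,\dots,b_n).$$
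Fukumizu and Amari (2000) showed that if the smaller network has positive definite Hessian and $\lambda(1-\lambda)\Sigma\succ0$, then $(x_0,y_\lambda)$ is a local minimum of $F$.

**Theorem 5 (Creation of Negative Curvature).** *Suppose that $[\phi(a_1),\dots,\phi(a_n),D\phi(a_1)]$ has full column rank. Suppose also that $\Sigma$ is positive or negative definite, with smallest absolute eigenvalue $\sigma$. Then $\tilde F$ is smooth at all $x$ near $x_0$ with $x_1\ne x_2$, and*
$$\limsup_{x\to x_0,\ x_1\ne x_2}\lambda_{\min}\big(\nabla^2\tilde F(x)\big)\le-\sigma/2 .$$
*If $\Sigma\prec0$, no gradient flow trajectory of $\tilde F$ in this region converges to $x_0$. If $d=1$, then for either sign of $\Sigma$ the initial points of such trajectories form a null set.*

*Proof.* Put $h=\|x_2-x_1\|$ and $e=(x_2-x_1)/h$. The network output equals $\hat G\,(y_1+y_2,\ hy_2,\ y_3,\dots)^T$, where
$$\hat G=\Big[\phi(x_1),\ \frac{\phi(x_2)-\phi(x_1)}h,\ \phi(x_3),\dots\Big].$$
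As $x\to x_0$, $\hat G$ differs by $o(1)$ from $[\phi(a_1),D\phi(a_1)e,\phi(a_2),\dots]$, whose smallest singular value is bounded below uniformly in $e$. So the inner minimizer $y$ is unique and $\tilde F$ is smooth at $x$.

By stationarity and $b_1\ne0$, the residual $r_0$ is orthogonal to all columns of the latter matrix. Its least squares coefficients are therefore $(b_1,0,b_2,\dots)$. Writing $r$ for the residual at $x$, we obtain
$$r\to r_0,\qquad y_1+y_2\to b_1,\qquad \epsilon:=h(|y_1|+|y_2|)\to0 .$$

Let $\rho=r^T\phi$ and $\tau=e^T\nabla^2\rho(x_1)e$. Then $(y_1+y_2)\tau=e^T\Sigma e+o(1)$. The normal equations give $\rho(x_1)=\rho(x_2)=0$, so Taylor's formula yields
$$e^T\nabla\rho(x_1)=-\tfrac12h\tau+O(h^2),\qquad e^T\nabla\rho(x_2)=\tfrac12h\tau+O(h^2). \tag{8}$$
The reduced Hessian is a Schur complement. Hence for every $v$,
$$u^T\nabla^2\tilde F(x)u\le\Big\|\sum_i\big(v_i\phi(x_i)+y_iD\phi(x_i)u_i\big)\Big\|^2+\sum_i\big(2v_iu_i^T\nabla\rho(x_i)+y_iu_i^T\nabla^2\rho(x_i)u_i\big).$$
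For $\beta=\pm1$ choose $u_1=e$, $u_2=\beta e$ and $v_1=-v_2=(y_1+\beta y_2)/h$, with all other entries zero. The vector inside the norm is $O(\epsilon)$. By (8), the last sum equals
$$-(1+\beta)(y_1+\beta y_2)\tau+(y_1+y_2)\tau+O(\epsilon)=-\beta(y_1+y_2)\tau+O(\epsilon).$$
Take $\beta$ to be the sign of $\Sigma$. Since $\|u\|^2=2$, the eigenvalue bound follows.

Along the gradient flow, $\dot x_i=-y_i\nabla\rho(x_i)$. So (8) gives
$$\dot h=-\tfrac12h\,\big(e^T\Sigma e+o(1)\big).$$
If $\Sigma\prec0$, then $h$ increases near $x_0$ and cannot tend to zero.

If $d=1$, the second column of $\hat G$ is, up to sign, $\int_0^1\phi'(x_1+s(x_2-x_1))\,ds$. So the restriction of $\tilde F$ to $\{x_1\ne x_2\}$ extends smoothly to a neighborhood of $x_0$. By (8) and stationarity, the extension has zero gradient at $x_0$. By the eigenvalue bound, its Hessian there has a negative eigenvalue. The center-stable manifold theorem (Shub, 1987) places all trajectories that remain near $x_0$ in a $C^1$ submanifold of positive codimension. The preimages of this submanifold under the flow at integer times form a null set, which contains all the initial points in question. ∎

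**Remark 6.** At each point with $x_1\ne x_2$, the number of negative eigenvalues is still conserved, but their size is not. Near a local minimum $(x_0,y_\lambda)$, every negative eigenvalue of the joint Hessian tends to zero. The reduced Hessian keeps one at or below $-\sigma/2+o(1)$.

## 5. Conclusion

For convex inner problems with a Lipschitz Hessian, the Hessians above $x_0$ decide exactly whether elimination produces a quadratic maximum with bounded inner variables. In cases (I)–(III) they decide it without that restriction, even when the reduced function jumps. Singular inner problems also give elimination effects that it cannot have in the positive definite regime: saddles of low index become maxima off a set of density zero, and spurious local minima are removed.

Like any second-order test, Theorem 2 does not decide whether $x_0$ is a higher-order maximum when $\max_{\|u\|=1}Q(u)=0$. We have also not proved almost sure avoidance in Theorem 5 when $\Sigma\succ0$ and $d\ge2$.

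## Appendix: Proof of Proposition 2

In all three examples $p=1$ and $x_0=0$.

**(i)** Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(s)=s$ on $[-2,2]$. Choose a smooth convex $\psi\ge0$ that vanishes on $[-1,1]$, with $\psi''$ compactly supported and $\psi''\ge\|\chi\|_\infty|\chi''|$. Put
$$\Phi(t,s)=\psi(s)+\chi(t)\chi(s)-ts .$$
Then $\Phi$ is convex in $s$, vanishes on $[-1,1]^2$ and on $\{s=0\}$, and has bounded second and third derivatives. Moreover $\Phi(0,s)\ge0$, and $\Phi(t,s)\le C|s|-ts$ for some $C\ge1$.

Fix $\beta\in(\alpha,1)$ and $\theta\in(1,1/\beta)$. Take an integer $q\ge2$ with $\beta+\theta^{-q}<\theta^{-1}$, and an integer $M>\theta^q$. Let $\delta_n=\exp(-\theta^n)$, index the coordinates of $y\in\mathbb R^q$ modulo $q$, and set
$$F(x,y)=x^2+\sum_{j=1}^qy_j^{2M}+\sum_{k\ge1}\delta_k^{2+\beta}\,\Phi\Big(\frac x{\delta_k},\frac{y_k}{\delta_k}\Big).$$
The Hessian of the $k$th term of the series has size $O(\delta_k^\beta)$ and $\alpha$-Hölder seminorm $O(\delta_k^{\beta-\alpha})$. So $F$ is locally $C^{2,\alpha}$. It is strictly convex in $y$, we have $\mathcal Y=\mathcal Y_0=\{0\}$, and the Hessian at the origin is $\operatorname{diag}(2,0,\dots,0)$.

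Given small $x\ne0$, choose $n$ with $2C\delta_n\le|x|<2C\delta_{n-1}$. Set $y_n=\operatorname{sign}(x)\,\delta_{n-q}$ and set the other coordinates to zero. Consider the terms of the series.

- Those with $k\not\equiv n$ vanish because $y_k=0$.
- Those with $k\equiv n$ and $k<n$ vanish because $|x|,|y_k|\le\delta_{n-q}\le\delta_k$.
- Those with $k\equiv n$ and $k\ge n$ are at most $\delta_k^\beta\delta_{n-q}(C\delta_k-|x|)\le-\frac12\delta_k^\beta\delta_{n-q}|x|$.

Keeping only $k=n$ and using $\delta_{n-j}=\delta_n^{\theta^{-j}}$, we get
$$\frac{F(x,y)}{x^2}\le1+\delta_n^{\,2M\theta^{-q}-2}-\frac1{4C}\,\delta_n^{\,\beta+\theta^{-q}-\theta^{-1}}\longrightarrow-\infty\qquad(x\to0).$$
Thus (a) and (b) hold.

**(ii)** Let $F=x^2+y_1^4+y_2^4+4x(y_1^2-y_2^2)$. The only stationary point above $0$ is the origin, with Hessian $\operatorname{diag}(2,0,0)$. The inner minimizers are locally bounded and $\tilde F(x)=-3x^2$.

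**(iii)** Let $F=\frac12(x^ky-1)^2+x^2$ with $k\ge3$. Then $\mathcal Y=\mathcal Y_0=\mathbb R$ and every $H_y$ is $\operatorname{diag}(2,0)$. The reduced function is the same as in (1), so (a) holds. Along $\{0\}\times\mathbb R$, all derivatives of order less than $k$ agree with those of $\frac12+x^2$, whose reduced function has a strict minimum at $0$. ∎
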